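# Marginal Cost Tolls and Global Convergence of Payoff-Based Learning in Traffic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ drivers on parallel routes with nondecreasing convex travel times, who pay marginal cost tolls and follow a payoff-based Logit rule. Melo (2011) states that learning converges almost surely to a unique rest point if $\omega\delta<1$, where $\omega$ aggregates the Logit parameters and $\delta$ is the largest delay caused by one driver. We show that this statement fails for $N\ge144$ when the parameters may differ, and that the correct threshold has exact order $N^{-1/2}$. For a common parameter we prove the statement and extend it. Any bound below $\sqrt2$ suffices for large $N$, and on $M$ routes with equal free-flow times the bound $M/16$ suffices for every $N$. On two routes whose travel times are fixed smooth functions of the traffic shares, with bounded and possibly unequal Logit parameters, no smallness condition is needed once $N$ is large.

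## 1. Introduction

A driver who enters a congested route delays everybody else on it. Pigou (1920) proposed to charge each driver for this delay, so that private and social incentives agree. Whether drivers then find the resulting equilibrium is a dynamic question. Sandholm (2005, 2007) and Como and Maggistro (2022) give positive answers in models where users can compare the current costs of their alternatives.

Less information is available in the procedure of Cominetti, Melo, and Sorin (2010), which is related to the individual Q-learning of Leslie and Collins (2005). Each player keeps an estimate of every route, chooses by a Logit rule with parameter $\beta_i$, and revises only the estimate of the route taken. Melo (2011) combines this procedure with marginal cost tolls. His Theorem 1 asserts global and almost sure convergence if $\omega\delta<1$, where $\omega=\max_i\sum_{j\ne i}\beta_j$ and $\delta$ is the largest increment of the travel times.

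That theorem rests on his Lemma 2, which omits the contribution of the curvature of the travel times to the increments of the tolls. The largest increment $\tilde\delta$ of the tolled costs equals $2\delta$ for affine travel times or two players, but in general it can reach $N\delta$. To our knowledge, the best established condition for global convergence with general $N$ is the contraction condition $\omega\tilde\delta<2$ of Cominetti, Melo, and Sorin (2010, Theorem 10). Over all convex travel times, it certifies only $\omega\delta<2/N$. Beyond this condition, those authors obtain uniqueness and local attraction results, and Dumett and Cominetti (2018) analyze two players on two routes. Bravo (2016) proves almost sure convergence of a modified procedure, again under a contraction condition.

This paper keeps Melo's tolls and learning rule and proves four results.

1. With a common parameter $\beta$, it suffices to bound the *range* of the tolled costs, however steep they are (Theorem 1). This gives convergence for $\omega\delta<1$, and under any bound below $\sqrt2$ when $N$ is large.
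2. With a common parameter, the number of players can be replaced by the expected free-flow load $\ell_r$ of each route: the condition $\beta\delta\max_r\ell_r\le1/8$ suffices. A version with $\tilde\delta$ holds for unequal parameters (Theorem 2).
3. On two routes, any fixed bound on $N\tilde\delta\max_i\beta_i$ suffices for large $N$, provided that the gap between free-flow times, multiplied by $\max_i\beta_i$, is also bounded (Theorem 3).
4. Over all convex travel times and all parameters, the threshold for $\omega\delta$ lies between $1/(6\sqrt N)$ and $12/\sqrt N$ (Theorem 4). Hence Melo's statement needs an additional hypothesis.

A remark on method is in order. For a common parameter, we first show that the players' perceptions merge and then study the dynamics on the diagonal. This strategy is familiar from synchronization theory (Wang and Slotine 2005). What makes it work here is a Hellinger distance between *perceptions*. The argument for two routes adapts the maximum principle used for consensus dynamics (Moreau 2004).

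Section 2 presents the model, Section 3 proves the results, and Section 4 discusses efficiency and open questions. The Appendix states the two external tools that we use.

## 2. Tolls, Perceptions and the Adaptive Dynamics

There are $N\ge2$ players and $M\ge2$ parallel routes. With $u$ users, route $r$ has travel time $c^r_u$, which is nondecreasing and convex in $u\in\{1,\dots,N\}$. Put $d^r_1=0$ and $d^r_u=c^r_u-c^r_{u-1}$ for $u\ge2$. The planner charges $(u-1)d^r_u$, so a user bears the cost $\tilde c^r_u=c^r_u+(u-1)d^r_u$. For $u\ge 2$ its increments are

$$\tilde d^r_u=\tilde c^r_u-\tilde c^r_{u-1}=2d^r_u+(u-2)(d^r_u-d^r_{u-1})\ge0. \tag{1}$$

The last term is the one missing from Lemma 2 of Melo (2011). We set

$$\delta_r=\max_u d^r_u,\qquad \tilde\delta_r=\max_u\tilde d^r_u,\qquad \kappa_r=\tilde c^r_N-\tilde c^r_1,$$

and write $\delta,\tilde\delta,\kappa$ for their maxima over $r$.

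**LEMMA 1:** *We have $2\delta_r\le\tilde\delta_r\le N\delta_r$, $\ \tilde c^r_u-c^r_1\le2(u-1)\delta_r$, and $\kappa_r+\tilde\delta_r\le2N\delta_r$.*

*Proof:* The first two claims follow from (1) and the definition of $\tilde c$. For the third, convexity gives, for each $u\ge2$,

$$\kappa_r=\sum_{v=2}^N d^r_v+(N-1)d^r_N\le(u-2)d^r_{u-1}+(2N-u)\delta_r .$$

Now add $\tilde d^r_u=ud^r_u-(u-2)d^r_{u-1}$. ■

Player $i$ holds perceptions $x^i=(x^{ir})_r$ of the payoffs. She chooses route $r$, independently of the others, with probability

$$\pi^{ir}=\sigma^{ir}(x^i)=\frac{\exp(\beta_ix^{ir})}{\sum_s\exp(\beta_ix^{is})},\qquad\beta_i>0. \tag{2}$$

We write $\beta=\max_i\beta_i$, and call the game *symmetric* if $\beta_i=\beta$ for all $i$. If on day $n$ player $i$ takes route $r$ and its load is $u$, she sets

$$x^{ir}_{n+1}=(1-\gamma_n)x^{ir}_n-\gamma_n\tilde c^r_u \tag{3}$$

and keeps her other perceptions. The steps $\gamma_n\in(0,1)$ are deterministic, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

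Let $U^r$ be the random load of route $r$. Let $U^r_i$ be the load without player $i$, and $U^r_{ij}$ the load without players $i$ and $j$. Put $F^{ir}(\pi)=-\mathbb E\,\tilde c^r_{U^r_i+1}$, and let $C^{ir}(x)$ be its value at the probabilities (2). The expected motion of the *learning process* (3) defines the *adaptive dynamics*

$$\dot x^{ir}=\pi^{ir}\,[C^{ir}(x)-x^{ir}]. \tag{4}$$

Conditioning on the choice of player $j\ne i$ gives

$$-\frac{\partial F^{ir}}{\partial\pi^{jr}}=\Lambda^r_{ij}:=\mathbb E\,\tilde d^r_{U^r_{ij}+2}\in[0,\tilde\delta_r]. \tag{5}$$

The map $C$ takes values in the box $\mathcal B=\prod_{i,r}[-\tilde c^r_N,-c^r_1]$. We shall also use the scaled perceived and true delays

$$z^{ir}=-\beta_i(x^{ir}+c^r_1),\qquad y^{ir}=-\beta_i(C^{ir}(x)+c^r_1).$$

On $\mathcal B$ both belong to $[0,\beta_i\kappa_r]$, and (4) reads

$$\dot z^{ir}=\pi^{ir}(y^{ir}-z^{ir}). \tag{6}$$

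## 3. Global Convergence under Marginal Cost Tolls

We call the game *convergent* if (4) has a unique rest point $\bar x$, this point is globally asymptotically stable, and (3) converges to $\bar x$ almost surely from every initial state. This is the conclusion of Melo's Theorem 1.

If a coordinate $x^{ir}$ attains its maximum or minimum over a compact invariant set at $x$, then $\dot x^{ir}=0$ there, so $x^{ir}=C^{ir}(x)$. Hence all such sets lie in $\mathcal B$, and the closure of their union is the largest compact invariant set $\mathcal A$. By the same observation,

$$\min_{\mathcal A}C^{ir}\le x^{ir}\le\max_{\mathcal A}C^{ir}\qquad\text{for all }x\in\mathcal A. \tag{7}$$

By Brouwer's theorem, $\mathcal A$ contains a rest point $\bar x$. The second part of the next lemma is the contraction argument of Cominetti, Melo, and Sorin (2010).

**LEMMA 2:** *The game is convergent if $\mathcal A=\{\bar x\}$. This holds in particular if, on some box containing $\mathcal A$ and for all $i,r$,*

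$$L^{ir}(x):=2\sum_{j\ne i}\beta_j\pi^{jr}(1-\pi^{jr})\Lambda^r_{ij}\le L<1. \tag{8}$$

*Proof:* Every compact box containing $\mathcal B$ is forward invariant for both (3) and (4). Its images under the flow decrease to $\mathcal A$. Thus, if $\mathcal A=\{\bar x\}$, then $\bar x$ attracts bounded sets uniformly and is globally asymptotically stable. By the Appendix, the limit set of (3) is almost surely contained in $\mathcal A$.

Next, $\|\nabla\sigma^{jr}\|_1=2\beta_j\pi^{jr}(1-\pi^{jr})$, so $\|\nabla C^{ir}\|_1=L^{ir}$. Under (8), inequality (7) shows that $D=\max_{\mathcal A}\|x-\bar x\|_\infty$ satisfies $D\le LD$. ■

The following example will measure how far our conditions can be relaxed.

**Example 1:** Take an even number $M$ of identical routes, divided into two halves, and let $\beta_1=\beta_2$. Player 1 gives probability $(1+v)/M$ to each route of the first half and $(1-v)/M$ to each route of the second. Player 2 does the opposite, and all other players mix uniformly.

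The other players face the same expected cost on all routes, so their strategies are Logit responses whatever their parameters. Players 1 and 2 face a payoff gap $2\Lambda v/M$ between the halves, where $\Lambda=\Lambda^r_{12}$ depends on neither $r$ nor $v$. The profile therefore comes from a rest point exactly when $v=\tanh(\beta_1\Lambda v/M)$. There are at least three rest points if

$$\beta_1\Lambda>M. \tag{9}$$

For $N=2$ we have $\Lambda=\kappa=2\delta$, and (9) becomes $\omega\delta>M/2$.

### 3.1. A Common Logit Parameter

Throughout this subsection the game is symmetric.

**LEMMA 3:** *If $x^i=x^j$ for all $i,j$ and all $x\in\mathcal A$, the game is convergent.*

*Proof:* Choose $x\in\mathcal A$ and $r$ maximizing $x^{1r}-\bar x^{1r}$. By (2), every player uses $r$ with at least as high a probability at $x$ as at $\bar x$. Since the coordinate is extremal, (5) gives $x^{1r}=C^{1r}(x)\le C^{1r}(\bar x)=\bar x^{1r}$. The minimum is treated in the same way, so $\mathcal A=\{\bar x\}$. ■

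**LEMMA 4:** *If $(p_r)$ is a positive probability vector and $\sum_r\Delta_r=0$, then $\sum_r\Delta_r^2/(1-p_r)\le\sum_r\Delta_r^2/p_r$.*

*Proof:* This is clear if all $p_r\le1/2$. Otherwise, say $t=1-p_1<1/2$. Since $p_r\le t$ for $r\neq 1$, the Cauchy–Schwarz inequality yields

$$\sum_{r\ne1}\Delta_r^2\Big(\frac1{p_r}-\frac1{1-p_r}\Big)\ge\Big(1-\frac t{1-t}\Big)\frac{\Delta_1^2}{t}=\Delta_1^2\Big(\frac1{1-p_1}-\frac1{p_1}\Big).\qquad■$$

Given $x\in\mathcal B$, players $i\ne j$ and a route $r$, put

$$p=\pi^{ir},\qquad q=\pi^{jr},\qquad \alpha=\beta\,\mathbb E\big(\tilde c^r_{U^r_{ij}+1}-c^r_1\big),\qquad\lambda=\beta\Lambda^r_{ij}.$$

The remaining players affect $i$ and $j$ only through the nonnegative numbers $\alpha$ and $\lambda$:

$$y^{ir}=\alpha+\lambda q,\qquad y^{jr}=\alpha+\lambda p,\qquad\alpha+\lambda\le\beta\kappa_r,\qquad\lambda\le\beta\tilde\delta_r. \tag{10}$$

This reduces convergence to a scalar inequality.

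**PROPOSITION 1:** *Let $H>\beta\kappa$, $k>0$, $\epsilon\in[0,1]$ and $\vartheta\in(0,1)$ be constants. Write $a=H-\alpha$ and $w(m)=1-\epsilon+\epsilon m/(1-m)$. Suppose that*

$$\frac{(a+(k-1)h)^2}{a-\lambda m+h}\le2k\vartheta\,w(m) \tag{11}$$

*for all $x\in\mathcal B$, $i\ne j$ and $r$, all $h\in[H-\beta\kappa_r,H]$, and all $m$ between $p$ and $q$. Then the game is convergent.*

*Proof:* The denominator in (11) is positive because $a>\lambda$. Fix $i\ne j$ and define

$$V=\sum_r\Big(\sqrt{H-z^{ir}}-\sqrt{H-z^{jr}}\Big)^2 .$$

Consider one route and suppress its index. Write $X=\sqrt{H-z^{ir}}$, $Y=\sqrt{H-z^{jr}}$, $\xi=X-Y$ and $\Delta=p-q$. By (6) and (10), we have $2\dot X=\Theta(X,p)$ and $2\dot Y=\Theta(Y,q)$ with the same function

$$\Theta(Z,s)=\frac{as-\lambda pq}{Z}-sZ .$$

For $\tau\in[0,1]$ put $Z_\tau=Y+\tau\xi$ and $s_\tau=q+\tau\Delta$. The values $h=Z_\tau^2$ and $m=pq/s_\tau$ are admissible in (11). Integrating the differential of $\Theta$ along this segment, with $a$ and $\lambda pq$ held fixed, gives

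$$\frac{d\xi^2}{dt}+\frac k2\Delta(X^2-Y^2)=\int_0^1\Big[\Delta\frac{\xi}{Z_\tau}\big(a+(k-1)h\big)-\frac{\xi^2}{Z_\tau^2}\,s_\tau(a-\lambda m+h)\Big]d\tau .$$

We complete the square in $\xi/Z_\tau$, using a fraction $\vartheta$ of the last term. By (11) and $a-\lambda m>0$, the right side is at most

$$\frac k2\Delta^2\int_0^1w\Big(\frac{pq}{s_\tau}\Big)\frac{d\tau}{s_\tau}-(1-\vartheta)\frac{p+q}2\,\xi^2 .$$

The substitution $m=pq/s$ shows that

$$\Delta^2\int_0^1w\Big(\frac{pq}{s_\tau}\Big)\frac{d\tau}{s_\tau}=\Delta\int_q^pw(m)\frac{dm}m=\Delta^2\int_0^1\Big(\frac{1-\epsilon}{s_\tau}+\frac{\epsilon}{1-s_\tau}\Big)d\tau .$$

Now restore the route index and sum. For each $\tau$, the numbers $s_{\tau,r}$ form a probability vector. By Lemma 4, the sum of the last expressions is at most

$$\sum_r\Delta_r^2\int_0^1\frac{d\tau}{s_{\tau,r}}=\sum_r\Delta_r\ln\frac{p_r}{q_r}=\sum_r\Delta_r(X_r^2-Y_r^2).$$

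The last equality uses (2), $\sum_r\Delta_r=0$, and $X_r^2-Y_r^2=\beta(x^{ir}-x^{jr})$. The terms with the factor $k/2$ therefore cancel, and

$$\dot V\le-(1-\vartheta)\sum_r\frac{p_r+q_r}2\,\xi_r^2 .$$

At a maximizer of $V$ on $\mathcal A$ we have $\dot V=0$, and hence $V=0$. Lemma 3 completes the proof. ■

**THEOREM 1:** *A symmetric game is convergent under each of the following conditions.*

*(a) For every route, $\beta\kappa_r\le2$ and $\beta(\kappa_r+\tilde\delta_r)\le3$. In particular, $\beta\kappa\le3/2$ suffices.*

*(b) $\beta(\kappa+\tilde\delta)<2\sqrt2$.*

*(c) $\beta\kappa\le K<2\sqrt2$ and $N\ge N_0(K)$, where $N_0(K)$ depends only on $K$.*

*Proof:* (a) Take $H=2.1$, $k=3/2$, $\epsilon=1/6$ and $\vartheta=0.99$. With $t=1-m$, condition (11) becomes

$$(a+h/2)^2\le0.99\,R,\qquad R=\Big(2+\frac1{2t}\Big)(a-\lambda+h+\lambda t). \tag{12}$$

By (10) and the hypothesis, the nonnegative numbers $\alpha$, $\lambda$ and $H-h$ satisfy

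$$\max\{\alpha+\lambda,\,H-h\}\le\min\{2,\,3-\lambda\}.$$

These inequalities define a polytope. For fixed $t$, the left side of (12) is convex and $R$ is affine in $(\lambda,a,h)$, so it suffices to check the ten vertices.

When $\lambda=0$ we use $R\ge\frac52(a+h)$. Otherwise we use the Cauchy–Schwarz bound $R\ge\big(\sqrt{2(a-\lambda+h)}+\sqrt{\lambda/2}\,\big)^2$.

| $\lambda$ | $a$ | $h$ | $(a+h/2)^2$ | lower bound on $R$ |
|---|---|---|---|---|
| 0 | 2.1 | 2.1 | 9.9225 | 10.50 |
| 0 | 2.1 | 0.1 | 4.6225 | 5.50 |
| 0 | 0.1 | 2.1 | 1.3225 | 5.50 |
| 0 | 0.1 | 0.1 | 0.0225 | 0.50 |
| 1 | 2.1 | 2.1 | 9.9225 | 10.47 |
| 1 | 2.1 | 0.1 | 4.6225 | 5.09 |
| 1 | 1.1 | 2.1 | 4.6225 | 7.86 |
| 1 | 1.1 | 0.1 | 1.3225 | 1.79 |
| 1.5 | 2.1 | 2.1 | 9.9225 | 10.17 |
| 1.5 | 2.1 | 0.6 | 5.7600 | 5.83 |

Every row satisfies (12). The particular case follows from $\tilde\delta_r\le\kappa_r$.

(b) Take $k=\sqrt2$. Since $0<a,h\le H$, we have $(a+(k-1)h)^2\le a^2+(k^2-1)Hh=a^2+Hh$. The left side of (11) is thus at most

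$$\max\Big\{\frac{a^2}{a-\lambda m},\,H\Big\}\le H+\frac{a\lambda m}{a-\lambda m}. \tag{13}$$

Let $J=\beta\tilde\delta$, and choose $H>\beta\kappa$ with $H+J<2\sqrt2$. As $a-\lambda m\ge a(1-m)$, the bound (13) is at most $H+Jm/(1-m)$. This equals $(H+J)w(m)$ for $\epsilon=J/(H+J)$. Hence (11) holds with $\vartheta=(H+J)/(2\sqrt2)$.

(c) Keep $k=\sqrt2$ and fix $H\in(K,2\sqrt2)$. On $\mathcal B$, the probabilities that two players give to any set of routes differ by a factor of at most $e^{2K}$. Consequently

$$\operatorname{Var}U^r_{ij}\ge(N-2)e^{-4K}m(1-m).$$

By (5), $\lambda\le K\max_u\mathbb P(U^r_{ij}=u)$. Inequality (A1) of the Appendix then gives $\lambda m(1-m)\le Ke^{2K}/(4\sqrt{N-2})$. Since $a-\lambda m\ge H-K$, the bound (13) is at most

$$H+\frac{\eta}{1-m},\qquad\eta=\frac{HKe^{2K}}{4(H-K)\sqrt{N-2}} .$$

This equals $(H+2\eta)w(m)$ for $\epsilon=\eta/(H+2\eta)$. For large $N$ we have $H+2\eta<2\sqrt2$, and (11) follows. ■

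**COROLLARY 1:** *A symmetric game is convergent if $\omega\delta<1$. For each $\theta<\sqrt2$, it is convergent if $\omega\delta\le\theta$ and $N\ge N_0(2\theta)$.*

*Proof:* If $N=2$, then $L^{ir}\le\omega\tilde\delta/2=\omega\delta$ and Lemma 2 applies. If $N\ge3$, Lemma 1 and $\omega=(N-1)\beta$ give $\beta\kappa_r\le2\omega\delta$ and $\beta(\kappa_r+\tilde\delta_r)\le3\omega\delta$. Apply parts (a) and (c). ■

By Example 1, the constant 1 cannot be increased for $N=2$. For symmetric games with $N\ge3$, part (a) also contains the condition $\omega\tilde\delta<2$, because $\kappa_r\le(N-1)\tilde\delta_r$. When a single increment accounts for a fixed fraction of the range $\kappa$, it enlarges the admissible interval for $\beta$ by a factor of order $N$.

### 3.2. Networks with Many Routes

The quantity $\omega$ counts all the opponents of a player, although she meets few of them when traffic is dispersed. Let $\rho^{ir}$ be the probability (2) at the free-flow perceptions $x^{is}=-c^s_1$, and put

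$$\ell_r=N\max_i\rho^{ir}.$$

In a symmetric game, $\ell_r$ is the expected free-flow load of route $r$. We first show that large perceived delays cannot persist.

**LEMMA 5:** *For arbitrary Logit parameters, if $\beta\delta_r\ell_r\le1/8$ for all $r$, then $z^{ir}\le1/2$ on $\mathcal A$ for all $i,r$.*

*Proof:* Write $\pi^{ir}=\zeta_i\rho^{ir}e^{-z^{ir}}$, where $\zeta_i=1/\sum_s\rho^{is}e^{-z^{is}}\ge1$, and let $\bar\zeta=\frac1N\sum_i\zeta_i$. By Lemma 1,

$$0\le y^{ir}\le2\beta\delta_r\sum_j\pi^{jr}\le\frac1{4\ell_r}\sum_j\pi^{jr}.$$

Using $\rho^{jr}\le\ell_r/N$, we obtain

$$y^{ir}\le\bar\zeta/4,\qquad\sum_r\rho^{ir}y^{ir}\le1/4. \tag{14}$$

Consider $W=\sum_{i,r}(e^{z^{ir}}-\sqrt e\,)_+$. Along a solution in $\mathcal A$ it is absolutely continuous, and at almost every time

$$\dot W=\sum_i\zeta_i\sum_{r:\,z^{ir}>1/2}\rho^{ir}(y^{ir}-z^{ir}).$$

If $\bar\zeta\le2$, the first bound in (14) gives $\dot W\le-\sum_{i,r}\rho^{ir}(z^{ir}-1/2)_+$.

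If $\bar\zeta>2$, we use the inequality $z\mathbf 1_{\{z>1/2\}}\ge2(1-e^{1/2-z})$. It is clear for $z\le1/2$, and for $z>1/2$ the difference of the two sides has minimum $\ln2-1/2>0$. Together with the second bound in (14), it gives

$$\dot W\le\sum_i\zeta_i\Big[\frac14-2\Big(1-\frac{\sqrt e}{\zeta_i}\Big)\Big]=N\Big(2\sqrt e-\frac74\bar\zeta\Big)<-\frac N5 .$$

Since $\mathcal A$ is bounded, the two cases give $\dot W\le-\eta W$ for a constant $\eta>0$. Solutions in $\mathcal A$ are bounded for all negative times, so $W=0$ on $\mathcal A$. ■

**THEOREM 2:** *The game is convergent under each of the following conditions.*

*(a) It is symmetric and $\beta\delta_r\ell_r\le1/8$ for every route.*

*(b) The Logit parameters are arbitrary and $\beta\tilde\delta_r\ell_r\le1/4$ for every route.*

*Proof:* Lemma 5 applies in both cases, since $2\delta_r\le\tilde\delta_r$.

(a) Let $D$ be the maximum of $z^{jr}-z^{ir}$ over $x\in\mathcal A$ and all $i,j,r$, and suppose that $D>0$. At a maximizer we have $1\le p/q\le e^{2D}$, so

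$$0\le p-q\le(p+q)\tanh D\le(p+q)D.$$

By Lemma 5, the midpoint $\hat z=(z^{ir}+z^{jr})/2$ lies in $[0,(1-D)/2]$. Equations (6) and (10) give the contradiction

$$0=\dot z^{jr}-\dot z^{ir}=(p-q)(\hat z-\alpha)-\frac{p+q}2D\le-\frac{p+q}2D^2<0 .$$

Thus $D=0$, and Lemma 3 applies.

(b) On the box where all $z^{ir}\in[0,1/2]$ we have $\pi^{jr}\le\sqrt e\,\rho^{jr}$. Hence $L^{ir}\le2\sqrt e\,\beta\tilde\delta_r\ell_r\le\sqrt e/2<1$, and Lemma 2 applies. ■

**COROLLARY 2:** *A symmetric game whose $M$ routes have equal free-flow times $c^r_1$ is convergent if $\omega\delta\le\frac M8(1-\frac1N)$, and in particular if $\omega\delta\le M/16$.*

*Proof:* Here $\ell_r=N/M$. ■

The order $M$ is optimal among bounds valid for all $N$, since Example 1 has several rest points when $N=2$ and $\omega\delta>M/2$.

### 3.3. Networks with Two Routes

On two routes the smallness condition disappears in large populations, even with unequal Logit parameters. In this subsection $a$ and $b$ denote the routes.

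**THEOREM 3:** *For every $T>0$ there is $N_1(T)$ such that every game with two routes, $N\ge N_1(T)$ players and*

$$\beta\big(N\tilde\delta+|c^a_1-c^b_1|\big)\le T$$

*is convergent.*

*Proof:* Rescale costs and perceptions so that $\beta=1$. All constants in $O(\cdot)$ depend only on $T$. Write $p_i=\pi^{ia}$ and $\mu=\frac1N\sum_ip_i$, with values $\bar p_i$ and $\bar\mu$ at $\bar x$. On $\mathcal B$ we have $|x^{ia}-x^{ib}|\le T$, so $p_i\in I=[\pi_0,1-\pi_0]$ with $\pi_0=1/(1+e^T)$. Put

$$D=\max_{\mathcal A}\|x-\bar x\|_\infty,\qquad\varepsilon=D/\sqrt N .$$

We shall prove that $D=O(\varepsilon)$, which forces $D=0$ for large $N$.

*Step 1: all players have nearly the same marginal effect.* Let $p\in I^N$, and let $U$ be the load placed on route $r$ by the players outside $\{1,2,i,j\}$. Extend $\tilde d^r$ by zero beyond $N$. Both $\Lambda^r_{ij}$ and $\Lambda^r_{12}$ are convex combinations of the numbers $\mathbb E\,\tilde d^r_{U+2+t}$, $t=0,1,2$.

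The law of $U$ is unimodal, so its $\ell^1$ distance from the law of $U+1$ is $2\max_u\mathbb P(U=u)$. This is $O(N^{-1/2})$ by (A1). As $\tilde\delta\le T/N$, we get $\Lambda^r_{ij}=\Lambda^r_{12}+O(N^{-3/2})$. Integrating (5) along a segment then gives, for $p,p'\in I^N$,

$$F^{ir}(p)-F^{ir}(p')=\Gamma_r(p,p')\sum_j(p_j-p'_j)+O(N^{-1/2})\|p-p'\|_\infty, \tag{15}$$

where $\Gamma_r=O(1/N)$ does not depend on $i$. The added term $j=i$ is absorbed in the error.

*Step 2: payoffs depend essentially on $\mu$.* Let $p(s)$ be the coordinatewise projection of $(\bar p_j+s)_j$ onto $I^N$. This curve is continuous and coordinatewise nondecreasing. Its mean takes every value in $I$ and determines the point $p(s)$. When that mean is $\mu$, define

$$Q_r(\mu)=F^{1r}(p(s))-F^{1r}(\bar p).$$

By (5), $Q_a$ is nonincreasing and $Q_b$ is nondecreasing. Both are $T$-Lipschitz and vanish at $\bar\mu$.

For $x\in\mathcal A$ we have $\|p-\bar p\|_\infty\le D$, so $p(-D)\le p\le p(D)$. Hence some $p(s)$ with $|s|\le D$ has the same mean as $p$. Apply (15) to the pair $(p,p(s))$. Apply it also to $(p(s),\bar p)$, for player $i$ and for player 1. This yields

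$$C^{ir}(x)=\bar x^{ir}+Q_r(\mu(x))+O(\varepsilon)\qquad\text{on }\mathcal A. \tag{16}$$

*Step 3: $\mu$ is nearly constant on $\mathcal A$.* Let $x$ maximize $\mu$ on $\mathcal A$, with value $\mu^+\ge\bar\mu$. At this point put

$$e_i=x^{ia}-C^{ia}(x),\qquad f_i=C^{ib}(x)-x^{ib}.$$

By (7), (16) and the monotonicity of $Q_a$ and $Q_b$, we have $e_i,f_i\ge-O(\varepsilon)$. On the other hand,

$$0=\dot\mu=-\frac1N\sum_i\beta_ip_i(1-p_i)\big[p_ie_i+(1-p_i)f_i\big].$$

Since $p_i\in I$ and $\beta_i\le1$, it follows that $\frac1N\sum_i\beta_i(|e_i|+|f_i|)=O(\varepsilon)$. Moreover $Q_a(\mu^+)\le0\le Q_b(\mu^+)$, so (16) gives

$$x^{ia}-x^{ib}\le\bar x^{ia}-\bar x^{ib}+e_i+f_i+O(\varepsilon).$$

By (2), $p_i\le\bar p_i+\beta_i(|e_i|+|f_i|)+O(\varepsilon)$. Averaging over $i$ gives $\mu^+\le\bar\mu+O(\varepsilon)$. Exchanging the routes gives the corresponding lower bound for the minimum of $\mu$.

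Thus $\mu=\bar\mu+O(\varepsilon)$ on $\mathcal A$. Now (16) and (7) give $D=O(\varepsilon)$, and Lemma 2 applies. ■

**COROLLARY 3:** *On two routes, let $c^r_u=g_r(u/N)$ with fixed nondecreasing convex functions $g_a,g_b\in C^2[0,1]$. For every $B>0$ and all sufficiently large $N$, the game is convergent for all parameters $\beta_i\in(0,B]$.*

*Proof:* By (1), $N\tilde\delta_r\le2\|g_r'\|_\infty+\|g_r''\|_\infty$. ■

With $\beta_i\equiv B$ in this corollary, $\omega\delta$ tends to $B\max_rg_r'(1)$, which can be arbitrarily large.

### 3.4. The Threshold for Arbitrary Logit Parameters

We finally determine what a bound on $\omega\delta$ alone can guarantee.

**THEOREM 4:** *Let $N\ge3$.*

*(a) Every game with $\omega\delta<1/(6\sqrt N)$ is convergent.*

*(b) There is a game with two routes and $\omega\delta<12/\sqrt N$ that has at least three rest points. In particular, Theorem 1 of Melo (2011) fails for every $N\ge144$.*

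*Proof:* (a) By Lemma 2, it suffices to show that $L^{ir}\le6\omega\delta\sqrt N$ on $\mathcal B$. Fix $x\in\mathcal B$, $i$ and $r$, and write

$$p_j=\pi^{jr},\qquad\mu=\sum_{j\ne i}p_j,\qquad S=\sum_{j\ne i}p_j(1-p_j).$$

For $U=U^r_{ij}$, equations (1) and (5) and convexity give $\Lambda^r_{ij}\le\delta\,(2+\max_uu\,\mathbb P(U=u))$.

We have $\max_u\mathbb P(U=u)\le1/\sqrt{2S}$. This is trivial if $S\le1/2$. Otherwise it follows from (A1), because $\operatorname{Var}U\ge S-1/4\ge S/2$. Since $S\le\mu$,

$$u\,\mathbb P(U=u)\le\mu\,\mathbb P(U=u)+\mathbb E|U-\mathbb EU|\le\frac{\mu}{\sqrt{2S}}+\sqrt S\le\frac{2\mu}{\sqrt S}.$$

Also $u\,\mathbb P(U=u)\le\mathbb EU\le\mu$. Therefore

$$\Lambda^r_{ij}\le\delta\big(2+\min\{\mu,\,2\mu/\sqrt S\}\big). \tag{17}$$

If $\mu\le8\sqrt N$ or $S\ge\mu/16$, then $\Lambda^r_{ij}\le10\delta\sqrt N$ and $L^{ir}\le5\omega\delta\sqrt N$.

Suppose instead that $\mu>8\sqrt N$ and $S<\mu/16$. Averaging over $l\ne i$ with weights $p_l/\mu$, we find a player $l$ with

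$$\frac{\beta_l}\omega+\frac{1-p_l}S\le\frac2\mu .$$

In particular $p_l>7/8$, and $(1-p_l)/p_l\le16S/(7\mu)$. On $\mathcal B$, two players' perceptions of a route differ by at most $2N\delta$, and $4N\delta\beta_l\le\omega\delta\sqrt N<1/6$. Hence, for every $j$,

$$\sum_{s\ne r}e^{\beta_l(x^{js}-x^{jr})}\le e^{1/6}\,\frac{1-p_l}{p_l}\le\frac{3S}\mu<1 .$$

All exponents on the left are thus negative. It follows that $1-p_j\le3S/\mu$ whenever $\beta_j\ge\beta_l$. Splitting the players according to this inequality gives

$$\sum_{j\ne i}\beta_jp_j(1-p_j)\le\beta_lS+\frac{3\omega S}\mu\le\frac{5\omega S}\mu .$$

Combining this with (17) and $S<\mu/16\le N/16$, we obtain

$$L^{ir}\le20\,\omega\delta\Big(\frac S\mu+\sqrt S\Big)\le\omega\delta\Big(\frac54+5\sqrt N\Big)\le6\,\omega\delta\sqrt N .$$

(b) Use Example 1 with $M=2$, $m=\lceil(N-2)/2\rceil$ and $c_u=(u-m-1)_+$. Then $\delta=1$ and $\tilde d_{m+2}=m+2$. The load $U_{12}$ is binomial with parameters $N-2$ and $1/2$. For either parity of $N$,

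$$\mathbb P(U_{12}=m)=\binom{2m}m4^{-m}\ge\frac1{2\sqrt m}.$$

Hence $\Lambda\ge(m+2)/(2\sqrt m)>\sqrt{N/8}$. Take $\beta_1=\beta_2=4\sqrt{2/N}$ and $\beta_j=\frac12N^{-3/2}$ for $j\ge3$. Then (9) holds, while $\omega\delta<(8\sqrt2+\frac12)/\sqrt N<12/\sqrt N$. ■

The final inequalities in (b) are strict. The example therefore survives the addition of a small multiple of $u^2$, which makes the travel times strictly increasing and strictly convex.

## 4. Concluding Comments

Our first comment concerns efficiency. By Proposition 2 of Melo (2011), $F$ is the gradient of $-\mathbb E\sum_rU^rc^r_{U^r}$. Consequently, at a maximizer of

$$-\mathbb E\sum_rU^rc^r_{U^r}-\sum_i\frac1{\beta_i}\sum_r\pi^{ir}\ln\pi^{ir},$$

each strategy is a Logit response, and $F(\pi)$ is a rest point. In a convergent game, the limiting strategies thus maximize this function. Their expected travel time per driver exceeds the social optimum by at most $(\ln M)/\min_i\beta_i$. In Corollary 3 this loss can be made as small as desired, by taking first the $\beta_i$ and then $N$ large.

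Second, Theorems 1 and 3 use only that $\tilde c^r_u$ is nondecreasing in $u$. They therefore apply also to the untolled game of Cominetti, Melo, and Sorin (2010), with $\kappa$ and $\tilde\delta$ computed from the travel times.

Finally, we do not claim that the constants in Theorems 1, 2 and 4 are optimal. For instance, the best bound on $\beta\kappa$ that guarantees convergence in all symmetric games lies between $3/2$ and $2$, by Theorem 1(a) and Example 1. We leave its value open, as well as the optimal growth of $N_1(T)$ in Theorem 3.

## Appendix: Stochastic Approximation and Bernoulli Sums

The first tool is from Benaïm (1999, Propositions 4.1 and 4.2 and Theorem 5.7). Consider a recursion

$$x_{n+1}-x_n=\gamma_n\big(G(x_n)+\xi_{n+1}\big),$$

where $G$ is locally Lipschitz and generates a complete flow, the steps are as in (3), and $(\xi_n)$ is a bounded martingale difference sequence. If $(x_n)$ is bounded, then almost surely its set of limit points is nonempty, compact and invariant under that flow. Process (3) meets these conditions: it stays in a compact box, and its conditional mean motion is the field (4), which is smooth and has linear growth.

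The second tool concerns a sum $U$ of independent Bernoulli variables with positive variance. Its law is log-concave, and hence unimodal. Baillon, Cominetti, and Vaisman (2016, Theorem 1) prove that $\sqrt{\operatorname{Var}U}\;\mathbb P(U=u)\le0.469$ for every $u$. We use the weaker form

$$\max_u\mathbb P(U=u)\le\frac1{2\sqrt{\operatorname{Var}U}}. \tag{A1}$$
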